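# How Much Sensitivity Must Model Sparsification Add? Sharp Bounds for Privacy-preserving Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private federated learning (FL), a client may sparsify its model before adding noise. The noise must then match the sensitivity of the sparsified model, which the top-$k$ rule makes unbounded. We ask how little a sparsifier can amplify sensitivity while still reproducing sparse inputs. For deterministic maps that output $k$ entries and reproduce every $s$-sparse vector, the optimal factor is exactly $\sqrt{(k+1)/(k+1-s)}$. For $s=k$, a random seed reduces this factor from $\sqrt{k+1}$ to an absolute constant in mean square. With failure probability $\delta$ and $k\ge1/\delta$, the optimal factor is $\Theta\big(\ln(1/\delta)/(\ln\ln(1/\delta))^2\big)$. We also bound the stability of every deterministic rule that aggregates sparse models into a sparse model, and obtain a sparse upload that protects both indices and values.

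## I. Introduction

FL trains a model on data held by many clients, who exchange messages with a parameter server (PS). The messages should be both short and private. Li, Huang, Wang, Chi and Quek [1] pursue both goals in their primal-dual algorithm BSDP-FedPDM. A client keeps the $k$ largest entries of a local vector $y$, perturbs them, and uploads them with their indices. The PS aggregates the uploads entry by entry and sparsifies again.

The noise in [1] is calibrated to the amount $\Delta$ by which one record can move $y$. Since $y$ is a model rather than a clipped update, its norm can be far larger than $\Delta$. Privacy therefore depends on how the sparsifier treats nearby vectors.

The top-$k$ rule separates them. For $k=1$, it sends $(H+\Delta/2,H)$ and $(H,H+\Delta/2)$ to vectors more than $H$ apart, with different indices. Appendix B of [1] bounds the sparsified difference of two inputs, whereas differential privacy (DP) needs the difference of the sparsified inputs. These agree for rand-$k$ with a common index set, but rand-$k$ can discard the only nonzero entry of a model. This raises our question:

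*If a sparsifier must reproduce sparse models, as top-$k$ does, how much must it amplify sensitivity?*

### A. Related Work

Private sparse methods usually avoid this question. They select the support independently of the private data [2], or spend privacy budget on selecting it [3], [4]. Top-$k$ itself has a constant *restricted* Lipschitz constant, for which one of the two inputs must be sparse [5]. Privacy requires arbitrary pairs.

Smooth selection rules [6], [7] control the change in selection probabilities. We instead control the Euclidean change in the sparse vector actually produced. Lipschitz continuity under shared randomness was studied for graph algorithms in [8], and our exponential clocks are a form of order sampling [9].

Shrinking all entries by the $(k+1)$-th largest magnitude is a classical device in the theory of nonlinear widths, as are topological lower bounds (see [10]). A spectral analogue appears in phase retrieval [11]. Our deterministic map averages several order statistics instead.

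Our gluing of scales follows the Whitney-type constructions used for Lipschitz extension [12]. For general subsets of Euclidean $\mathbb R^d$, Banach-valued extension is possible with loss $O(\sqrt d)$ [12], and a loss of order $d^{1/4}$ can be necessary [13]. We are not aware of earlier work determining the optimal constants considered here.

### B. Contributions

- We find the exact optimal amplification of deterministic sparsifiers for all $s\le k<d$ (Theorem 1).
- We construct a randomized $k$-sparsifier that fixes every $k$-sparse vector and has constant mean-square amplification. We also determine the optimal high-probability amplification, including its iterated logarithm (Theorem 2).
- We show that a deterministic PS cannot avoid the "curse of primal averaging" [14], namely that averages of sparse models are dense, without magnifying the influence of a client (Theorem 3).
- We derive a private sparse upload whose error bound does not depend on $d$ (Theorem 4).

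**Synopsis:** Section II gives the definitions, Section III constructs the sparsifiers, Section IV states the guarantees, and Section V concludes. Table I collects the notation.

**Table I: Notation**

| Notation | Description |
|---|---|
| $\Sigma_k$ | Vectors in $\mathbb R^d$ with at most $k$ nonzero entries |
| $\lvert y\rvert_{(j)}$ | The $j$-th largest magnitude in $y$ |
| $\mathrm{top}_s(y)$ | $y$ with all but its $s$ largest magnitudes set to zero |
| $\rho_s(y)$ | $\lVert y-\mathrm{top}_s(y)\rVert$, the Euclidean distance to $\Sigma_s$ |
| $a_+$, $\mathrm{cl}(a)$ | $\max\{a,0\}$ and $\min\{1,a_+\}$ |
| $\lVert Z\rVert_{L^p}$ | $(\mathbb E\lVert Z\rVert^p)^{1/p}$ |
| $C$ | An absolute constant that may change between lines |

## II. Preliminaries

### A. Sparsifiers

Throughout, $1\le s\le k<d$, and
$$r=k+1-s,\qquad \Lambda=\sqrt{(k+1)/r}.$$

**Definition 1.** An *$(s,k)$-sparsifier* is a map $S:\mathbb R^d\to\Sigma_k$ with $S(y)=y$ for all $y\in\Sigma_s$. A *randomized* sparsifier is a jointly measurable family of such maps, indexed by a seed independent of the input.

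This is a weak requirement. It holds for every $k$-sparse map whose error is at most some finite multiple of $\rho_s(y)$.

**Definition 2.** Fix $\Delta>0$. A sparsifier has *amplification $\Gamma$ with failure probability $\delta$* if
$$\mathbb P\big[\|S(y)-S(y')\|>\Gamma\Delta\big]\le\delta\quad\text{whenever }\|y-y'\|\le\Delta .$$
Both inputs use the same seed. For deterministic maps we take $\delta=0$.

Replacing $S(y)$ by $S(cy)/c$ shows that the best achievable $\Gamma$ does not depend on $\Delta$.

### B. Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(\mathcal D)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(\mathcal D')\in O]+\delta$ for all neighboring datasets and all events $O$.

**Lemma 1** ([15, Theorem 3.22]). Let $\epsilon,\delta\in(0,1)$. Two vectors at distance at most $D$ satisfy this inequality after each receives independent Gaussian noise of variance $2D^2\ln(1.25/\delta)/\epsilon^2$ in every entry.

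Thus amplification $\Gamma$ multiplies the prescribed noise variance by $\Gamma^2$.

## III. Proposed Sparsifiers

### A. A Deterministic Sparsifier

We soft-threshold at an average of order statistics:
$$\mu(y)=\frac1r\sum_{j=s+1}^{k+1}|y|_{(j)},\qquad [S_{s,k}(y)]_j=\mathrm{sgn}(y_j)\big(|y_j|-\mu(y)\big)_+ .\tag{1}$$

### B. A Randomized Sparsifier

When $s=k$, a single entry controls $\mu$, and changing that entry moves all $k$ survivors. To avoid this, we shrink only a random sample of the entries near the threshold whenever there are many of them.

We first work at a fixed scale, with normalized magnitudes $x\in\mathbb R_+^d$ and a parameter $\nu\ge1$ that measures the surplus of entries. For an integer $p\ge2$, put
$$b=2p^{1/24},\qquad m=\lceil b^5p\nu\rceil,\qquad M=6b^7m .$$
The seed consists of independent standard exponential variables $E_1,\dots,E_d$. Define
$$g_j=\Big(1-\frac{\mathrm{dist}(\ln x_j,[\ln\frac18,\ln2])}{\ln b}\Big)_+,\qquad \pi_j=g_j^{2p},\qquad z_j=\log_b\frac{E_j}{\pi_j},$$
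with $g_j=0$ if $x_j=0$, and $z_j=\infty$ if $g_j=0$. Entry $j$ thus carries a clock of rate $\pi_j$, which is positive exactly when $1/(8b)<x_j<2b$.

Suppose that $\Pi:=\sum_j\pi_j>M$. Write $z_{[1]}\le z_{[2]}\le\cdots$ for the sorted values, and set
$$\theta=\frac1m\sum_{i=m+1}^{2m}z_{[i]},\qquad u_j(x)=x_j\,\mathrm{cl}(1+\theta-z_j).\tag{2}$$
The first $m$ entries whose clocks ring have $u_j=x_j$.

Let $\phi_a(x)=\min\{x,(2a-x)_+\}$ entrywise, and let $\kappa=\|\phi_1(x)\|/\sqrt M$. The amount removed from $x$ is the entrywise maximum
$$v^\nu(x)=\max\big\{\phi_{1/16}(x),\ \mathrm{cl}(4-\kappa)\,\phi_1(x),\ \mathrm{cl}(\kappa-2)\,u(x)\big\}.\tag{3}$$
The last term is zero if $\kappa\le2$. Lemma 3 shows that it is defined whenever it is needed. Algorithm 1 interpolates between nearby scales.

**Algorithm 1: The sparsifier $R_p$**

1. If $y\in\Sigma_k$, return $y$.
2. Compute $\rho=\rho_k(y)$ and $\tau=\min_{0\le i\le k}\rho_i(y)/\sqrt{k+1-i}$.
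3. With $\chi(a)=\mathrm{cl}(2-2|a|)$, give each pair $(t,\beta)$ of integer powers of $2$ the weight
$$w_{t,\beta}=\chi\Big(\log_2\frac{t}{2\tau}\Big)\,\chi\Big(\log_2\frac{\beta}{8\rho}\Big).$$
4. Taking the maximum over the at most four pairs of positive weight, return
$$[R_p(y)]_j=y_j-\mathrm{sgn}(y_j)\max_{t,\beta}\Big\{w_{t,\beta}\;t\;v_j^{(\beta/t)^2}(|y|/t)\Big\}.$$

The constructions have the following properties.

- **(P1)** Both preserve signs, never increase a magnitude, and take $O(d\log d)$ arithmetic operations.
- **(P2)** The map (1) is the $\ell_1$ proximal operator used in [1], with an input-dependent parameter.
- **(P3)** Since $t$ is held fixed inside (3), each clock rate depends on one entry only. This prevents one entry from changing all the rates at once.

## IV. Sensitivity and Privacy Analysis

### A. Sensitivity of Sparsification

**Theorem 1.**

(a) $S_{s,k}$ is a $\Lambda$-Lipschitz $(s,k)$-sparsifier, and $\|S_{s,k}(y)-y\|\le\Lambda\rho_s(y)$.

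(b) Every deterministic $(s,k)$-sparsifier, continuous or not, has amplification at least $\Lambda$.

*Proof:* See Appendix A. ∎

**Remark 1.** The optimal variance multiplier is exactly $1+s/(k+1-s)$. It equals $s+1$ with no spare entries. It is below $11$ when $k\ge1.1s$ and below $2$ when $k\ge2s$.

Our main result shows that a random seed can replace the spare entries.

**Theorem 2.**

(a) For every integer $p\ge2$, $R_p$ is a randomized $(k,k)$-sparsifier, and for all $y,y'$,
$$\|R_p(y)-R_p(y')\|_{L^p}\le C\frac{p}{\ln^2p}\|y-y'\|,\qquad \|R_p(y)-y\|_{L^p}\le Cp^{3/4}\rho_k(y).$$

(b) If a randomized $(k,k)$-sparsifier has amplification $\Gamma$ with failure probability $\delta\in(0,1)$, then
$$10\,\Gamma\ln^2(28\Gamma)\ \ge\ \ln\min\{k,1/\delta\}.$$

(c) If $\ell=\ln(1/\delta)\ge2$ and $d>k\ge1/\delta$, the optimal amplification with failure probability $\delta$ is $\Theta(\ell/\ln^2\ell)$, with absolute constants.

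*Proof:* See Appendix B. ∎

**Remark 2.** Part (a) also yields a dimension-free extension theorem. Any Lipschitz map $f$ from $\Sigma_k$ to a Banach space extends to $\mathbb R^d$ by $y\mapsto\mathbb E f(R_2(y))$. Its Lipschitz constant grows by a factor independent of $k$ and $d$. By Theorem 1, every deterministic retraction onto $\Sigma_k$ has Lipschitz constant at least $\sqrt{k+1}$.

### B. Sensitivity of Aggregation

An *aggregator* is a deterministic map $A:\Sigma_s^N\to\Sigma_k$ with $A(x,\dots,x)=x$. It has *gain* $G$ if
$$\|A(x_1,\dots,x_N)-A(x_1',\dots,x_N')\|\le\frac GN\sum_i\|x_i-x_i'\|.$$
Plain averaging has gain $1$, but may need $Ns$ output entries.

**Theorem 3.** The aggregator $S_{s,k}(\frac1N\sum_ix_i)$ has gain $\Lambda$. If $d\ge k+r$, every aggregator has gain
$$G\ge\tfrac18\min\{\Lambda,\sqrt N\}.$$

*Proof:* See Appendix C. ∎

**Remark 3.** For $N\ge\Lambda^2$, no deterministic rule, element-wise or otherwise, beats averaging followed by (1) by more than a constant factor. In contrast, averaging followed by $R_2$ has constant gain in mean square, even when $s=k$.

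### C. Privacy Analysis

To protect the indices, we combine a stable sparsifier with the known noise-and-threshold method for sparse histograms (see [16]).

**Theorem 4.** Let $\epsilon,\delta\in(0,1)$, and suppose that $\|y(\mathcal D)-y(\mathcal D')\|\le\Delta$ for neighboring datasets. Let $S$ have amplification $\Gamma$ with failure probability $\delta$. Put
$$\sigma=\frac{\Gamma\Delta\sqrt{2\ln(1.25/\delta)}}{\epsilon},\qquad \vartheta=\Gamma\Delta+\sigma\sqrt{2\ln(2k/\delta)}.$$
Add independent $\mathcal N(0,\sigma^2)$ noise to the nonzero entries of $S(y)$, and keep those whose noisy magnitude exceeds $\vartheta$. The resulting $\tilde y\in\Sigma_k$ is $(\epsilon,6\delta)$-DP, even if the seed is published with it, and
$$\|\tilde y-S(y)\|_{L^2}\le\sqrt k\,(\vartheta+\sigma).$$

*Proof:* Fix neighboring datasets and a seed for which their sparsified vectors are within $\Gamma\Delta$. Let $I$ be the intersection of the two supports.

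An entry outside $I$ has magnitude at most $\Gamma\Delta$, so it is kept with probability at most $\delta/k$. Each upload is therefore within total variation $\delta$ of the upload computed from $I$ alone. Lemma 1 and post-processing apply to these two restricted uploads. This gives additive slack $(2+e^\epsilon)\delta$, and the excluded seeds add $\delta$.

Finally, an entry with noise $\xi$ incurs error at most $\vartheta+|\xi|$, whether it is kept or dropped. ∎

**Remark 4.** With $S=S_{s,2s}$ and $\delta\le1/2$, the root-mean-square distance from $\tilde y$ to $y$ is at most
$$\sqrt2\,\rho_s(y)+O\big(\Delta\epsilon^{-1}\sqrt{s\ln(s/\delta)\ln(1/\delta)}\big).$$
Perturbing all $d$ entries before applying top-$k$ is also private and can be better for moderate $d$, but its error grows with $d$. Theorem 4 concerns one upload. In a primal-dual method, $\Delta$ must also cover the data dependence of the stored dual variable.

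## V. Conclusions

Reproducing all $k$-sparse models with $k$ output entries costs a sensitivity factor of exactly $\sqrt{k+1}$ deterministically. With a seed, the cost is constant in mean square, and of order $\ln(1/\delta)/(\ln\ln(1/\delta))^2$ at failure probability $\delta\ge1/k$.

The constants in Theorem 2 are large, so (1) with some spare entries is the practical choice. We have not analyzed the convergence of FL algorithms that use these maps. The optimal amplification for $\delta$ superpolynomially small in $k$, and the optimal gain for $N\ll\Lambda^2$, remain open.

## Appendix A: Proof of Theorem 1

We need a standard consequence of Brouwer's theorem. Let $P_{n,H}$ be the simplex of nonnegative vectors supported on $\{1,\dots,n\}$ whose entries sum to $H>0$.

**Lemma 2.** If $F:P_{n,H}\to\mathbb R^d$ is continuous, then some $y\in P_{n,H}$ satisfies $F_j(y)=\min_{i\le n}F_i(y)$ whenever $y_j>0$.

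*Proof:* Take a fixed point of $y\mapsto\mathrm{Proj}_{P_{n,H}}(y-F(y))$. It minimizes the linear function $\langle F(y),\cdot\rangle$ over the simplex. ∎

*Part (a).* Since $\mu\ge|y|_{(k+1)}$, and $\mu=0$ on $\Sigma_s$, the map is an $(s,k)$-sparsifier. Also $\mu^2\le\rho_s^2/r$, so its squared error is at most $s\mu^2+\rho_s^2\le\Lambda^2\rho_s^2$.

The map is continuous and piecewise linear. Put $n=k+1$. On each full-dimensional piece, after a signed permutation, its Jacobian is $D(I-\mathbf 1w^\top)$ on the first $n$ coordinates and zero elsewhere. Here $D$ is a diagonal 0–1 matrix, and $w$ equals $1/r$ on positions $s+1,\dots,n$ and zero on the others.

The matrix $I-\mathbf 1w^\top$ annihilates $\mathbf 1$. For $h\perp\mathbf 1$,
$$\|h-\mathbf 1w^\top h\|^2=\|h\|^2+n\langle w-\mathbf 1/n,h\rangle^2\le\frac nr\|h\|^2,$$
because $\|w-\mathbf 1/n\|^2=1/r-1/n$. Hence the map is $\Lambda$-Lipschitz.

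*Part (b).* Suppose that $S$ has finite amplification $\Gamma$. Subdividing a segment gives
$$\|S(y)-S(y')\|\le\Gamma(\|y-y'\|+\Delta).$$
Cover $P_{k+1,H}$ by finitely many open balls of radius $\Delta$. Averaging the values of $S$ at their centers with a subordinate partition of unity gives a continuous $F$ with $\|F-S\|\le\Gamma\Delta$ on the simplex.

Take $y$ from Lemma 2. One of the first $k+1$ entries of $S(y)$ vanishes, so $S_j(y)\le2\Gamma\Delta$ on the support of $y$. Put
$$\alpha=\frac{\|\mathrm{top}_s(y)\|^2}{\|y\|^2}\ge\frac s{k+1},\qquad x=\frac{\mathrm{top}_s(y)}\alpha .$$
Then $S(x)=x$ and $\|x-y\|^2=(1-\alpha)\|x\|^2\le\|x\|^2/\Lambda^2$. Consequently,
$$\|x\|-2\Gamma\Delta\sqrt s\le\Big\langle x-S(y),\frac x{\|x\|}\Big\rangle\le\Gamma\Big(\frac{\|x\|}\Lambda+\Delta\Big).$$
Since $\|x\|\ge H/\sqrt{k+1}$, letting $H\to\infty$ gives $\Gamma\ge\Lambda$. ∎

## Appendix B: Proof of Theorem 2

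### A. Upper Bound

Call $(t,\beta)$ *admissible* at $y\notin\Sigma_k$ if
$$\tau\le t\le4\tau,\qquad 4\rho\le\beta\le16\rho.$$
At most nine pairs are admissible, and all other weights vanish near $y$. Since $0<\tau\le\rho$, admissibility gives $\nu=(\beta/t)^2\ge1$.

A dot denotes the right derivative along a line. For each seed, the maps differentiated below are locally Lipschitz away from $\Sigma_k$. They are built from smooth functions, norms, maxima and minima, so these derivatives exist and obey the chain rule. The sign factor in Algorithm 1 causes no jump, because it multiplies a number in $[0,|y_j|]$.

We use two lemmas, proved in Appendix D.

**Lemma 3.** Let $(t,\beta)$ be admissible and $x=|y|/t$. Then:

1. $\sum_{j:\,x_j\le1/8}x_j^2\le\nu$.
2. If $\kappa\ge2$, then $\Pi>M$.
3. The equality $v_j^\nu(x)=x_j$ fails for at most $k$ indices.

**Lemma 4.** Let $\lambda=2p/\ln^2b$. If $x$ and $\dot x$ are deterministic and $\Pi>M$, then
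$$\|u\|_{L^p}\le\sqrt M,\qquad\|\dot u\|_{L^p}\le(1+301\lambda)\|\dot x\|.$$

Some pair has weight $1$, and every removed amount lies in $[0,|y_j|]$. Lemma 3 therefore gives $R_p(y)\in\Sigma_k$.

Fix an admissible pair. The three terms of (3) have $L^p$ norms at most $\sqrt\nu$, $4\sqrt M$ and $\sqrt M$. Each $\phi_a$ is 1-Lipschitz, so $|\dot\kappa|\le\|\dot x\|/\sqrt M$. The derivatives of the three terms thus have $L^p$ norms at most $\|\dot x\|$ times $1$, $5$ and $2+301\lambda$.

Since $M\le12b^{12}p\nu=Cp^{3/2}\nu$ and $t\sqrt\nu=\beta\le16\rho$, we obtain
$$\|t\,v^\nu\|_{L^p}\le Cp^{3/4}\rho,\qquad\|t\,\dot v^\nu\|_{L^p}\le(8+301\lambda)\|\dot y\|.\tag{4}$$
Summing the first inequality over the pairs proves the error bound in (a).

Each $\rho_i$ with $i\le k$ is 1-Lipschitz and at least $\rho$. Hence the derivatives of $\ln\tau$ and $\ln\rho$ are at most $\|\dot y\|/\rho$ in absolute value, and $|\dot w_{t,\beta}|\le6\|\dot y\|/\rho$. The product rule, (4) and $\ln b\ge(\ln p)/24$ give
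$$\|\dot R_p\|_{L^p}\le C(p^{3/4}+\lambda)\|\dot y\|\le C\frac p{\ln^2p}\|\dot y\|.$$

Minkowski's integral inequality now proves (a) for segments that avoid $\Sigma_k$. Any other segment either lies in $\Sigma_k$, where $R_p$ is the identity, or meets it in finitely many points. The error bound makes $R_p$ continuous in $L^p$ at those points, which completes (a).

### B. Lower Bound

We draw an input whose entries have a rapidly increasing density. An erased entry remains half erased when it is slightly enlarged. Larger entries are much more common, so too many entries would be half erased.

Since $S$ fixes $\Sigma_k$, we have $\Gamma\ge1$. Rescale so that $\Delta=1/(8\Gamma)$. Subdivision and a union bound show that, whenever $\|y-y'\|\le3$,
$$\mathbb P\big[\|S(y)-S(y')\|>\Gamma\|y-y'\|+\tfrac18\big]\le\delta':=25\Gamma\delta.\tag{5}$$
Call $y$ *good* for a seed if $\|S(y)-y\|\le7\Gamma$. Suppose that $y$ is supported on the first $k+1$ coordinates, and one of these lies in $[0,3]$. Setting that coordinate to zero and applying (5) shows that $y$ is good with probability at least $1-\delta'$.

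Define $H,\eta,a,n$ by
$$H=14\Gamma,\qquad\eta=\frac1{4\Gamma},\qquad(1+\eta)^a=(28\Gamma)^2,\qquad n=\lceil H^a\rceil.$$
Then $1\le a\le10\Gamma\ln(28\Gamma)$. We claim that
$$\min\{k,1/\delta\}\le200\,\Gamma n.\tag{6}$$

We may assume that $n\le k$. Independently of the seed, draw $Y_1,\dots,Y_n$ independently with density proportional to $x^{a-1}$ on $[1,H]$. Put $Y_j=H$ for $n<j\le k+1$, and $Y_j=0$ for $j>k+1$. Since $\mathbb P[Y_1\le2]\ge H^{-a}$, the event $B=\{\min_{j\le n}Y_j\le2\}$ has probability at least $1-1/e$.

One of the first $k+1$ entries of $S(Y)$ is zero. If $Y$ is good, the corresponding entry of $Y$ is at most $7\Gamma$. Therefore the events
$$Z_j=B\cap\{S_j(Y)=0,\ Y_j\le7\Gamma\},\qquad j\le n,$$
satisfy $\sum_j\mathbb P[Z_j]\ge1-1/e-\delta'$.

Let $Y^j$ be $Y$ with its $j$-th entry multiplied by $1+\eta$. Let $D_j(y)$ be the event that $y$ is good and $|S_j(y)|\le y_j/2$. On $B\cap\{Y_j\le7\Gamma\}$, we have $\|Y^j-Y\|\le7/4$ and $\min_{i\le n}Y^j_i\le3$. Apply (5) and the goodness bound conditionally on $Y$. Outside an event of probability at most $2\delta'$, the event $Z_j$ implies that $Y^j$ is good and
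$$|S_j(Y^j)|\le Y_j/4+1/8\le Y_j/2,$$
so that $D_j(Y^j)$ holds.

Restricted to $\{Y_j\le7\Gamma\}$, the law of $Y^j$ is at most $(1+\eta)^{-a}$ times the law of $Y$. Hence
$$\mathbb P[Z_j]\le2\delta'+(28\Gamma)^{-2}\,\mathbb P[D_j(Y)].$$
Each $j\le n$ for which $D_j(Y)$ holds contributes at least $1/4$ to $\|S(Y)-Y\|^2\le49\Gamma^2$. There are thus at most $196\Gamma^2$ such indices. Summing over $j$ yields
$$1-1/e-\delta'\le2n\delta'+1/4.$$
This gives $3n\delta'\ge3/8$ and proves (6). Part (b) follows from
$$\ln(200\Gamma n)\le\ln(400\Gamma)+a\ln(14\Gamma)\le10\Gamma\ln^2(28\Gamma).$$

For (c), the upper bound follows from (a) and Markov's inequality with $p=\lceil\ell\rceil$. For the lower bound, either $\Gamma>\ell$ or $\ln(28\Gamma)\le6\ln\ell$. In both cases, using (b) in the second, $\Gamma\ge\ell/(360\ln^2\ell)$. ∎

## Appendix C: Proof of Theorem 3

The upper bound follows from Theorem 1. For the lower bound, put $n=k+r$. Given $y\in P_{n,1}$, write $\rho=\rho_s(y)$ and define a random $X\in\Sigma_s$ as follows. If $\rho=0$, let $X=y$. Otherwise let $X=y_I$ be the restriction of $y$ to an $s$-element set $I\subset\{1,\dots,n\}$, drawn with probability proportional to $(2\rho-\|y-y_I\|)_+$. In both cases $\|X-y\|\le2\rho$.

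Let $V=A(X_1,\dots,X_N)$ for independent copies $X_i$ of $X$, and let $F(y)=\mathbb EV$. Comparison with the unanimous input $\mathrm{top}_s(y)$ gives
$$\|F(y)-\mathrm{top}_s(y)\|\le3G\rho.\tag{7}$$
The map $F$ is continuous by construction where $\rho>0$, and by (7) where $\rho=0$.

The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of its mean squared changes when one variable is resampled. Applied entrywise, it gives
$$\mathbb E\|V-F(y)\|^2\le\frac{G^2}{2N}\mathbb E\|X_1-X_2\|^2\le\frac{4G^2\rho^2}N.$$

Take $y$ from Lemma 2, and put $c=\min_{j\le n}F_j(y)$. The vector $V$ always has at least $r$ zeros among its first $n$ entries, so $rc_+^2\le4G^2\rho^2/N$. Since $F_j(y)=c$ on the support of $y$, (7) gives
$$\|\mathrm{top}_s(y)\|\le3G\rho+c_+\sqrt s\le G\rho\big(3+2\sqrt{s/(Nr)}\big).$$
In particular $\rho>0$. On the other hand, $\|\mathrm{top}_s(y)\|^2\ge s\rho^2/(n-s)\ge s\rho^2/(2r)$. It follows that $\min\{s/r,N\}\le50G^2$.

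Unanimity forces $G\ge1$, and $\Lambda^2=1+s/r$. Hence $\min\{\Lambda^2,N\}\le51G^2$. ∎

## Appendix D: Proofs of Key Lemmas

### A. Proof of Lemma 3

*Item 1.* Suppose that exactly $i$ of the $k$ largest magnitudes are at most $\tau/2$. By the definition of $\tau$,
$$(i+1)\tau^2\le\rho_{k-i}^2\le\rho^2+i\tau^2/4,$$
so $i\tau^2/4\le\rho^2/3$. The entries of magnitude at most $\tau/2$ therefore have squared norm at most $4\rho^2/3\le\beta^2$. Since $t/8\le\tau/2$, item 1 follows.

*Item 2.* If $\kappa\ge2$, then $\|\phi_1(x)\|^2\ge4M$. Entries at most $1/8$ contribute at most $\nu\le M$ in total. Entries in $(1/8,2)$ contribute at most $1$ each, and the rest contribute nothing. Hence at least $3M$ entries have $\pi_j=1$.

*Item 3.* From $\rho_i^2\ge(k+1-i)|y|_{(k+1)}^2$ we get $|y|_{(k+1)}\le\tau\le t$. So at most $k$ entries of $x$ exceed $1$. If $\kappa\le3$, the second term of (3) removes all the others.

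Now let $\kappa>3$. The number of entries exceeding $1/(8b)$ is at most
$$k+64b^2\rho^2/t^2\le k+4b^2\nu\le k+m.$$
The third term of (3) removes at least $m$ of them. The first term removes every entry that is at most $1/(8b)$, because $b\ge2$. ∎

### B. Proof of Lemma 4

Write $h=\dot x$, and assume that $\|h\|=1$. Let
$$J=\{j:z_j\le z_{[2m]}+1\}.$$
For $j\notin J$, $u_j$ vanishes near $x$. For $j\in J$, we have $1/(8b)<x_j<2b$ and
$$|\dot z_j|\le\frac{\lambda|h_j|}{x_jg_j},\qquad|\dot u_j|\le|h_j|+x_j\big(|\dot z_j|+|\dot\theta|\big).$$
Almost surely the finite $z_j$ are distinct, so $|\dot\theta|\le\frac1m\sum_{j\in J}|\dot z_j|$. Therefore $\|u\|\le2b\sqrt{|J|}$ and
$$\|\dot u\|\le1+\lambda\Big(\sum_{j\in J}\frac{h_j^2}{g_j^2}\Big)^{1/2}+\frac{16b^2\lambda}m\sqrt{|J|}\sum_{j\in J}\frac{|h_j|}{g_j}.\tag{8}$$
Below, all indices have $g_j>0$.

*Step 1: Inclusion probabilities.* Fix a set $I$ with $|I|=n\le m$. Let $W$ be the $2m$-th ringing time among the clocks outside $I$. If $I\subset J$, then $E_j\le b\pi_jW$ for all $j\in I$, and these $E_j$ are independent of $W$.

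Until time $W$, the clocks outside $I$ that have not rung have total rate at least $\Pi-3m\ge\Pi/2$. Thus $W$ is stochastically dominated by $2/\Pi$ times a sum of $2m$ independent standard exponentials. This gives $\mathbb EW^n\le(6m/\Pi)^n$, and so
$$\mathbb P[I\subset J]\le\prod_{j\in I}q\pi_j,\qquad q:=\frac{6bm}\Pi\le1.\tag{9}$$

*Step 2: A moment bound.* Suppose that $n\le m$, $c_j\ge0$, and $\sum_jq\pi_jc_j^i\le Ka^{i-1}$ for $1\le i\le n$. Expand the $n$-th power, and group its terms by the partition $\mathcal P$ of $\{1,\dots,n\}$ that records which indices coincide. By (9),
$$\mathbb E\Big(\sum_{j\in J}c_j\Big)^n\le\sum_{\mathcal P}K^{|\mathcal P|}a^{n-|\mathcal P|}\le(K+na)^n.\tag{10}$$
For the last inequality, each successive element either starts a block or joins one of at most $n$ existing blocks.

*Step 3: The terms of (8).* Taking $c_j=1$ and $n=p$ in (10) gives
$$\big\|\sqrt{|J|}\big\|_{L^{2p}}\le\sqrt{6bm+p}\le\sqrt{7bm}.$$
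In particular, $\|u\|_{L^p}\le\sqrt{28b^3m}\le\sqrt M$.

Since $\pi_j=g_j^{2p}$, (9) gives $\|\mathbf 1_{\{j\in J\}}/g_j\|_{L^{2p}}\le1$. By Minkowski's inequality, the second term of (8) has $L^p$ norm at most $\lambda$.

It remains to bound $T=\sum_{j\in J}|h_j|/g_j$ in $L^{2p}$. The indices with $|h_j|>p^{-1/2}$ contribute at most $\sqrt p$, again by Minkowski's inequality. For the other indices, put $c_j=|h_j|/g_j$. Cauchy–Schwarz gives $\sum_jq\pi_jc_j\le q\sqrt\Pi$, while
$$\sum_jq\pi_jc_j^i\le p^{-(i-2)/2}\qquad(2\le i\le2p).$$
Apply (10) with $n=2p\le m$, $a=p^{-1/2}$ and $K=q\sqrt\Pi+\sqrt p$. Using $\Pi\ge6b^7m$ and $m\ge b^5p$, we get
$$\|T\|_{L^{2p}}\le q\sqrt\Pi+4\sqrt p\le7b^{-5/2}\sqrt m.$$
By Hölder's inequality, the last term of (8) has $L^p$ norm at most
$$\frac{16b^2\lambda}m\cdot\sqrt{7bm}\cdot7b^{-5/2}\sqrt m=112\sqrt7\,\lambda<300\lambda.$$
Adding the three terms proves the lemma. ∎
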